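# Phase Retrieval via Incremental Wirtinger Flow: The Exact Price of Removing the Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental Truncated Wirtinger Flow recovers a vector in $\mathbb R^n$ from $m=O(n)$ Gaussian quadratic measurements. We determine how many measurements it needs without its truncation. The answer is of order $n^2$. With spectral initialization and step size $\gamma/(4n)$, $0<\gamma<2$, the probability of linear convergence is $\exp\big(-\omega n^2/((2-\gamma)^2m)\big)+o(1)$, where $\omega\approx1.935$ is explicit. Otherwise, the iterates are driven away from the solution and stay away for exponentially many iterations. We also show that, at these sample sizes, the basin of attraction has radius of order $n^{-1/2}$, and we find the limiting probability of convergence from every starting point. The measurements are reused throughout, and the starting point may depend on them.

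## 1 Introduction

Suppose that an unknown vector $x\in\mathbb R^n$ is observed through
$$y_i=(a_i^Tx)^2,\qquad 1\le i\le m,$$
where the $a_i$ are known, independent $\mathcal N(0,I)$ vectors. Recovering $\pm x$ is the real Gaussian phase retrieval problem.

Wirtinger Flow [3] solves this problem by gradient descent from a spectral initializer. Chen and Candès [2] reached $m=O(n)$ by using the Poisson log-likelihood and discarding atypical terms of its gradient. Kolte and Özgür [1] obtained the same sample complexity with Incremental Truncated Wirtinger Flow (ITWF), which reads one measurement per iteration.

Later work showed that several related methods need no truncation [4–8]. However, the experiments in [1] indicate that ITWF does depend on its test of $|a_i^Tz|$. This raises a quantitative question: *how many measurements is that test worth?*

In this paper, we show that it is worth a factor of order $n$, and we compute the whole limiting success curve of the untruncated method. Table 1 summarizes the comparison.

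| Algorithm | Sample complexity | Relative radius of the basin |
|---|---|---|
| ITWF [1] | $O(n)$ | constant |
| Incremental amplitude methods [5–7] | $O(n)$ | constant |
| ITWF without truncation (this paper) | $\Theta(n^2)$ | $\Theta(n^{-1/2})$ |

*Table 1: Incremental methods with step size of order $1/n$. Each radius refers to the sample size in its row.*

### 1.1 Related Work

The closest discussion is in [2, Section 2.1]. It argues informally, with simulations, that a small denominator $a_i^Tz$ makes the untruncated *full* gradient overshoot. We know of no earlier proof that the incremental method needs truncation, and no earlier prediction of its sample complexity without it.

Gao, Gu and Ma [8] prove local convergence for an untruncated incremental Poisson method in the complex case. They assume a known background comparable to each $|a_i^*x|^2$, which removes the singularity. The analysis in [9] also concerns a regularized likelihood.

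High-dimensional limits of stochastic gradient descent for phase retrieval are derived in [10, 11]. They use fresh samples and lead to deterministic equations. Stable limits under heavy-tailed gradient noise appear in [12, 13].

Our formula is of the kind that Grey [14] obtained for continuous-state branching processes. We borrow the stopped supermartingale argument of [6, 7] and the leave-one-out argument of [4]. Lemma 2 is a probabilistic use of the uniqueness of sparse representations, familiar from [15].

## 2 Main Idea

The algorithms are scale equivariant, so we take $\|x\|=1$. We write
$$d(z)=\min_\pm\|z\pm x\|,\qquad z_\perp=z-(x^Tz)x,\qquad \rho(z)=\|z_\perp\|\le d(z).$$

### 2.1 Incremental Truncated Wirtinger Flow

Let $\bar y=\frac1m\sum_i y_i$. The algorithm of [1] has two stages.

**Stage I.** Put $z_0=\sqrt{\bar y}\,e$, where $e$ is a unit leading eigenvector of
$$Y=\frac1m\sum_i y_i\,1_{\{y_i\le9\bar y\}}\,a_ia_i^T.$$

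**Stage II.** Draw $i_0,i_1,\dots$ independently and uniformly from $\{1,\dots,m\}$, and set
$$z_{t+1}=z_t-\frac\gamma n\,\phi(a_{i_t},z_t)\,1_{\mathcal E_t}\,a_{i_t},\qquad \phi(a,z)=\frac{(a^Tz)^2-(a^Tx)^2}{2a^Tz},\tag{1}$$
where
$$\mathcal E_t=\big\{\alpha_z^{\rm lb}\|z_t\|\le|a_{i_t}^Tz_t|\le\alpha_z^{\rm ub}\|z_t\|\big\}\cap\big\{y_{i_t}\le\alpha_x^2\,\bar y\big\}.$$
We put $\phi=0$ when $a^Tz=0$. The gradient of the Poisson loss is $4\phi a$, so the step size of [1] is $\mu=\gamma/(4n)$. The thresholds used there are $(\alpha_z^{\rm lb},\alpha_z^{\rm ub},\alpha_x)=(0.3,5,5)$.

### 2.2 Removing the Truncation

We call (1) without the indicator *Incremental Wirtinger Flow* (IWF). With $h=z-x$, $u=a^Tz\neq0$ and $v=a^Th$,
$$\phi(a,z)=v-\frac{v^2}{2u}.\tag{2}$$
The first term is the step for a linear system, and it contracts the error when $0<\gamma<2$. The second is quadratic in the error, but has a Cauchy-type tail. Our results describe the competition between these two terms.

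## 3 Main Results and Discussion

We use $\mathbb P_{\mathcal I}$ and $\mathbb E_{\mathcal I}$ for probability and expectation over the indices, conditional on the data. The quantity
$$\kappa(z)=\max_\pm\frac1{mn}\sum_{i=1}^m\frac{(a_i^T(z\pm x))^4}{\|z\pm x\|^4}$$
is small unless the error is aligned with a few sensing vectors.

The first theorem shows that the iteration amplifies small errors when the lower threshold is absent or too small.

**Theorem 1.** *Fix $\gamma>0$ and let $\alpha_z^{\rm ub},\alpha_x\in[5,\infty]$. There are constants $C,c>0$, depending only on $\gamma$, such that for $m\ge Cn$ the following holds with probability at least $1-Ce^{-cn}$. For every $z_0$ such that $r_0=\min\{d(z_0),1\}$ satisfies*
$$r_0\ge C\frac nm\log\frac mn\qquad\text{and}\qquad\alpha_z^{\rm lb}\le c\,r_0^2,$$
*we have*
$$\mathbb P_{\mathcal I}\Big[d(z_t)\ge c\min\{1,2^{t/n}r_0\}\text{ for all }t\le e^{cn}\Big]\ge1-Ce^{-cnr_0^2}-C\kappa(z_0),$$
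*and $\kappa(z_0)\le C(1/n+n/m)$.*

The theorem covers IWF, and it shows that keeping the two upper thresholds does not help.

The next theorem resolves the scale $r_0\asymp n^{-1/2}$, where this bound stops tending to one. For a sufficiently small constant $c_*=c_*(\gamma)>0$, define
$$\mathsf{Succ}=\{d(z_t)\le e^{-c_*t/n}\text{ for all }t\ge n\log^2n\},$$
$$\mathsf{Fail}=\{d(z_t)\ge c_*\text{ for all }n\log^2n\le t\le e^{c_*n}\}.$$

**Theorem 2.** *Fix $\gamma\in(0,2)$, and let $n\to\infty$ with $m\ge n^{1.99}$ and $\log m=O(\log n)$. Put*
$$\pi(z)=\exp\left(-\frac{n\big[\|z_\perp\|^2+\frac\gamma2(|x^Tz|-1)^2\big]}{2(2-\gamma)^2}\right).$$
*Then IWF satisfies*
$$\sup_{z_0\in\mathbb R^n}\Big(\big|\mathbb P_{\mathcal I}[\mathsf{Succ}]-\pi(z_0)\big|+\big|\mathbb P_{\mathcal I}[\mathsf{Fail}]-(1-\pi(z_0))\big|\Big)\longrightarrow0$$
*in probability.*

Both theorems hold simultaneously over starting points, so they apply to initializers computed from the same data. For Stage I, let $\beta_j=\mathbb E[\xi^{2j}1_{\{|\xi|\le3\}}]$ with $\xi\sim\mathcal N(0,1)$, and let
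$$\omega=\frac{\beta_3}{2(\beta_2-\beta_1)^2}\approx1.935.$$

**Theorem 3.** *Fix $\gamma\in(0,2)$. There are constants $C,c>0$ such that, as $n\to\infty$ with $m\ge Cn$ and $\log m=O(\log n)$, IWF started from Stage I satisfies*
$$\mathbb P[\mathsf{Succ}]=\exp\left(-\frac{\omega}{(2-\gamma)^2}\cdot\frac{n^2}m\right)+o(1),\qquad\mathbb P[\mathsf{Succ}]+\mathbb P[\mathsf{Fail}]\to1.$$
*If also $m=o(n^2)$, then $\mathbb P[\mathsf{Fail}]\to1$ for ITWF with any $\alpha_z^{\rm lb}\le cn/m$ and $\alpha_z^{\rm ub},\alpha_x\ge5$.*

### 3.1 Intuition

This subsection is heuristic. Following the thought experiment in [1], give the algorithm a new Gaussian vector at each step. Take $h$ small and orthogonal to $x$, and put $V=n\|h\|^2$.

The linear term of (2) lowers $V$ by $\gamma(2-\gamma)V/n$ per step on average. When $u$ is very small, the other term raises $V$ by about $\gamma^2v^4/(4u^2)$. This jump exceeds $s$ with probability about $\gamma V/(n\sqrt{2\pi s})$.

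The drift and the jump rate are both proportional to $V$. Thus $V$ behaves like a continuous-state branching process with mechanism
$$\psi(\lambda)=(2-\gamma)\lambda-\sqrt{\lambda/2}.$$
Such a process tends to zero with probability $e^{-\lambda_*V_0}$ and explodes otherwise [14], where
$$\lambda_*=\frac1{2(2-\gamma)^2}$$
is the positive root of $\psi$. Stage I gives $V_0\approx2\omega n^2/m$, which leads to Theorem 3.

The difficulty with reused data is that the jumps come from slabs $\{|a^Tz|\le\tau\}$ containing at most about $n$ sensing vectors. Concentration uniformly in $z$ is not informative for such slabs. We instead prove concentration uniformly over *paths*. Once its indices are fixed, a path of $k\le n$ steps has only $n+k$ real parameters, yet it visits many nearly disjoint slabs.

## 4 Examples

These examples evaluate the limiting formulas. They are not simulations.

### 4.1 Example 1: Sample Complexity

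The linearized method contracts fastest at $\gamma=1$. At this step size, success probability $1/2$ requires $m\approx2.79\,n^2$. A smaller fixed $\gamma$ saves less than a factor of four.

### 4.2 Example 2: Nonlinear Kaczmarz

Replacing $\gamma/n$ in IWF by $1/\|a_{i_t}\|^2$ gives the nonlinear Kaczmarz method [16], which takes a Newton step on one equation $(a_i^Tz)^2=y_i$.

Theorems 2 and 3 hold for this method with $\gamma=1$. Indeed, with probability tending to one, all the steps equal $(1+O(n^{-1/3}))/n$. The proof of Theorem 1 uses only a lower bound on the step, and the error terms in the proof of Theorem 2 absorb the extra factor.

Hence, from a unit vector at a small angle $\vartheta$ to $x$, the success probability is $e^{-n\vartheta^2/2}+o(1)$. In contrast, the Kaczmarz method for the equivalent equations $|a_i^Tz|=\sqrt{y_i}$ has a basin of constant radius [6, 7].

## 5 Remarks and Future Directions

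Our results concern real, noiseless measurements, $m\ge Cn$ and fixed $\gamma$. The exponent $1.99$ is not optimized.

Theorem 3 shows that a lower threshold of order at least $n/m$ is necessary when $m=o(n^2)$. We do not know whether that order is sufficient.

For complex measurements, the second moment of $1/|a^*z|$ diverges only logarithmically. This suggests a basin of radius $(\log n)^{-1/2}$, which we have not proved.

## 6 Appendix

Throughout, $n$ is large, and $C,c$ may change from line to line. We write $P$ for $\mathcal N(0,I)$, $P_m$ for the empirical measure of the $a_i$, and $PF=\int F\,dP$. We use three standard facts.

**(F1)** With probability at least $1-2e^{-s^2/2}$, the singular values of an $N\times p$ standard Gaussian matrix lie in $[\sqrt N-\sqrt p-s,\ \sqrt N+\sqrt p+s]$ [17, Corollary 5.35].

**(F2)** Consider $Q$ families of sets, each indexed by $p$ real parameters. Suppose that, within a family, membership of any fixed point is determined by the signs of at most $M$ polynomials of bounded degree in the parameters. Let $P'$ be the empirical measure of $N\ge p$ independent samples from $P$. With probability at least $1-e^{-p}$, all the sets $A$ satisfy
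$$|P'(A)-P(A)|\le C\big(\sqrt{\epsilon P(A)}+\epsilon\big),\qquad\epsilon=\frac{p\log(2MN/p)+\log Q}N.$$
This is the relative Vapnik–Chervonenkis inequality [18, Theorem 5.1]. The number of traces on $2N$ points is at most $Q(CMN/p)^p$ by the sign-pattern bound [19, Theorem 6.2.1].

**(F3)** Suppose that an event has probability at most $\varepsilon$ for every fixed index sequence. Then its $\mathbb P_{\mathcal I}$-probability is at most $\sqrt\varepsilon$, except on a set of data of probability at most $\sqrt\varepsilon$. This follows from Fubini's theorem and Markov's inequality. We apply it only to events that do not depend on the starting point.

### 6.1 Proof of Theorem 1

We begin with the constants and terminology. Let $k=\lfloor n/400\rfloor$ and $c_0=10^{-5}$, and assume $\alpha_z^{\rm lb}\le0.01$. We will choose, in this order and depending only on $\gamma$, a large $\Lambda\ge1$, a small power of two $r_1$, and a large $C_1$.

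A *level* is a power of two $r$ with
$$\max\Big\{n^{-1/2},\ C_1\frac nm\log\frac mn\Big\}\le r\le r_1.$$
For a level $r$, put $\tau=r^2/(4\Lambda)$ and
$$\mathcal Z_r=\{z:d(z)\le\tfrac12,\ \rho(z)\ge r\},\qquad\mathcal S(z)=\{a:\tau/2<|a^Tz|\le\tau,\ r\le|a^Tx|\le4\}.$$
There is a universal $c_1>0$ such that, for $z\in\mathcal Z_r$,
$$P(\mathcal S(z))\ge c_1\tau,\qquad|\phi(a,z)|\ge\frac{r^2-\tau^2}{2\tau}\ge\Lambda\quad\text{on }\mathcal S(z).\tag{3}$$
For the first bound, note that $\|z\|\in[1/2,3/2]$. Given a value of $a^Tz$ in $[-\tau,\tau]$, the variable $a^Tx$ is Gaussian with mean at most $2\tau$ in absolute value. Its standard deviation is $\rho(z)/\|z\|\in[2r/3,1/2]$.

Write $\phi_s=\phi(a_{i_s},z_s)1_{\mathcal E_s}$. We call a time $s<k$

- *fresh* if $i_s\notin\{i_0,\dots,i_{s-1}\}$;
- *regular* if $i_s$ occurs only once among $i_0,\dots,i_{k-1}$ and $|\phi_s|\ge c_0d(z_s)$;
- *exposed* if $z_s\in\mathcal Z_r$ and at least $c_1\tau m/16$ indices $i\notin\{i_0,\dots,i_{s-1}\}$ have $a_i\in\mathcal S(z_s)$;
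- *quiet* if $z_s\in\mathcal Z_r$ and $s$ is not exposed.

Proposition 1 and Lemmas 1–3 below hold on a set of data of probability $1-Ce^{-cn}$, simultaneously for all starting points and levels. We first deduce the theorem from them. The bound on $\kappa$ is Lemma 1(i). We may assume that $nr_0^2$ exceeds a large constant, since otherwise the probability bound is vacuous.

*The first $k$ steps.* Let $w$ be either of the unit vectors along $z_0\pm x$. The sum $\sum_{s<k}(a_{i_s}^Tw)^2$ has mean at most $1.1k$ and variance at most $kn\kappa(z_0)$. It therefore exceeds $n/8$ with probability at most $C\kappa(z_0)$.

If it does not, and (4) below holds, then the projection of $w$ onto the span of $a_{i_0},\dots,a_{i_{k-1}}$ has squared norm at most $1/2$. Since $z_s-z_0$ lies in this span, $d(z_s)\ge r_0/2$ for all $s\le k$.

*The next $k$ steps.* If $z_s=0$ for some $s<k$, the iterates stay at $0$ and the conclusion holds. Otherwise, Lemma 1(iv) gives $0.9k$ fresh times with $|\phi_s|\ge c_0r_0/2$. By Lemma 2, for a small constant $c_2\le r_1$ we have $\rho(z_t)>c_2r_0$ on $[k,2k]$, outside a further event of probability $Ce^{-cn}$.

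*Later steps.* Choose a level $r\in(c_2r_0/2,c_2r_0]$. The hypotheses guarantee that it exists and that $\alpha_z^{\rm lb}\le\tau/3$. Apply Proposition 1 to the runs started at $z_k,z_{2k},\dots$. This gives
$$\rho(z_t)\ge\min\{2^{j-1}r,r_1\}\qquad\text{for }jk\le t\le(j+1)k,\quad1\le j\le e^{c'n}.$$
The additional failure probability is at most
$$\sum_{j\ge0}Ce^{-cn4^jr^2}+Ce^{c'n}e^{-cnr_1^2}.$$
For small $c'$, this is at most $Ce^{-cnr_0^2}$ after adjusting the constants. Since $d\ge\rho$, Theorem 1 follows. ∎

**Proposition 1.** *If $r$ is a level and $\alpha_z^{\rm lb}\le\tau/3$, then*
$$\mathbb P_{\mathcal I}\Big[\min_{s<k}\rho(z_s)\ge r\ \text{ and }\min_{k\le t\le2k}\rho(z_t)\le2r\Big]\le Ce^{-cnr^2}.$$

*Proof.* Work on the stated event, and discard the exceptional events of Lemma 1(iv) and Lemma 3. At most $0.2k$ times are then quiet. Hence either $d(z_s)>1/2$ at $0.3k$ or more times, or at least $k/2$ times are exposed.

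In the first case, at least $0.2k$ fresh times have $|\phi_s|\ge c_0/2$. If $r_1$ is small, Lemma 2 with $R=2r$ bounds the probability of this case by $Ce^{-cn}$.

For the second case, let $q=c_1\tau/16$. If $z_s\in\mathcal Z_r$ and $a_{i_s}\in\mathcal S(z_s)$, the step is not truncated. So by (3), an exposed time is fresh and has $|\phi_s|\ge\Lambda$ with conditional probability at least $q$.

Apply the Chernoff bound to the first $\lceil k/2\rceil$ exposed times. Outside an event of probability $e^{-qk/16}$, there are at least $N=\lceil qk/4\rceil$ such steps. If $\Lambda$ is large, then
$$\gamma^2\Lambda^2N\ge\frac{c_1\gamma^2\Lambda\,kr^2}{256}>128\,nr^2.$$
Lemma 2 with $R=2r$ now applies. Since $qk\ge cnr^2$, the proposition follows. ∎

**Lemma 1.**

*(i) We have $\|\frac1m\sum_i a_ia_i^T-I\|\le0.1$. Also, $\frac1m\sum_i(a_i^Tw)^4\le C(1+n^2/m)$ for all unit vectors $w$.*

*(ii) For every $z\ne0$, at least $0.95m$ indices pass the truncation and satisfy $|\phi(a_i,z)|\ge c_0d(z)$.*

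*(iii) Let $U$ be the set of indices in at most $4k$ independent draws. With $\mathbb P_{\mathcal I}$-probability $1-Ce^{-cn}$, every $b\in\mathbb R^U$ satisfies*
$$\Big\|\sum_{i\in U}b_i(a_i)_\perp\Big\|\ge\frac{\sqrt n}2\|b\|,\qquad\Big|\sum_{i\in U}b_i\,a_i^Tx\Big|\le\frac{\sqrt n}4\|b\|.\tag{4}$$

*(iv) With $\mathbb P_{\mathcal I}$-probability $1-Ce^{-cn}$, either $z_s=0$ for some $s<k$, or at least $0.9k$ times are regular.*

*Proof.* (i) The first bound follows from (F1). The $\ell_2\to\ell_4$ norm of the sensing matrix has mean at most $\sqrt n+(3m)^{1/4}$ by the Chevet–Gordon inequality [20]. It is a 1-Lipschitz function of the entries, so Gaussian concentration gives the second bound.

(ii) Apply (F2) to slabs. For every unit $w$,
$$P_m(|a^Tw|\le0.01)\le0.01,\qquad P_m(|a^Tw|>4)\le0.01.$$
Use the first bound in the directions $z$, $z-x$ and $z+x$, and the second in the directions $z$ and $x$. At least $0.95m$ indices remain. They pass the truncation, since $\bar y\ge0.9$, and they satisfy
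$$|\phi(a_i,z)|\ge\frac{10^{-4}\|z-x\|\,\|z+x\|}{8\|z\|}\ge c_0d(z).$$
Here we used $\max_\pm\|z\pm x\|\ge\|z\|$. The case $z=\pm x$ is trivial.

(iii) Since $|U|\le n/100$, this follows from (F1) and (F3).

(iv) Given the past, a time fails to be fresh with probability at most $1/400$. By (ii), if $z_s\ne0$, then $|\phi_s|<c_0d(z_s)$ has conditional probability at most $0.05$. By Azuma's inequality, with probability $1-Ce^{-cn}$ these events occur at most $0.01k$ and $0.08k$ times, respectively. Each time that is not fresh accounts for at most two times with a repeated index. ∎

The next lemma shows that large steps are unlikely to be cancelled, whatever the starting point.

**Lemma 2.** *Let $N\ge1$ be an integer, and let $\Gamma,R>0$ satisfy $\gamma^2\Gamma^2N>32nR^2$. Let $E$ be the event that at least $N$ fresh times $s<k$ have $|\phi_s|\ge\Gamma$, and that $\rho(z_t)\le R$ for some $t\in[k,2k]$. Then $\mathbb P_{\mathcal I}[E]\le e^{-N/2}+Ce^{-cn}$.*

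*Proof.* Take two independent runs of length $2k$ from $z_0$. Reveal the indices of the first run, and then those of the second. During the first run, mark the index of each fresh time $s<k$ with $|\phi_s|\ge\Gamma$, stopping at $N$ marks.

Each draw hits an already marked index with conditional probability at most $N/m$. Hence the probability of $N/2$ or more hits is at most $(8ek/m)^{N/2}\le e^{-N}$.

Suppose that there are fewer hits, that (4) holds for the indices of both runs, and that both runs satisfy $E$, at times $t$ and $t'$. Expand $z_t-z'_{t'}=\sum_i b_ia_i$ using (1). At least $N/2$ marked indices were drawn only once, and each has $|b_i|\ge\gamma\Gamma/n$. Therefore
$$2R\ge\|(z_t-z'_{t'})_\perp\|\ge\frac{\sqrt n}2\cdot\frac{\gamma\Gamma}n\sqrt{N/2},$$
contrary to the hypothesis. Thus $\mathbb P_{\mathcal I}[E]^2\le e^{-N}+Ce^{-cn}$. ∎

**Lemma 3.** *For each level $r$, with $\mathbb P_{\mathcal I}$-probability $1-Ce^{-cn}$, at most $k/10$ times are both quiet and regular.*

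*Proof.* Let $M=\lfloor\delta r/\tau\rfloor$, where $\delta=\delta(\gamma)>0$ is chosen below. For small $r_1$, we have $M\tau\ge\delta r/2$ and $1\le M\le C\min\{\sqrt n,m/n\}$.

Fix $i_0,\dots,i_{k-1}$ and condition on the corresponding sensing vectors. Let $P'$ be the empirical measure of the others, of which there are at least $m/2$. Consider all sets
$$A=\bigcup_{j=1}^M\mathcal S\Big(z+\sum_{s<s_j}b_sa_{i_s}\Big),\qquad z\in\mathbb R^n,\quad b\in\mathbb R^k,\quad s_1<\dots<s_M<k.$$
There are at most $2^k$ choices of times. For each choice, membership is determined by the signs of $4M$ affine functions of $(z,b)$. By (F2), with probability at least $1-e^{-n}$, all these sets satisfy
$$P'(A)\ge\tfrac12P(A)-C\frac nm\log\frac mn.\tag{5}$$
This event does not involve the starting point. By (F3) and a union bound over the $O(\log n)$ levels, it suffices to prove the conclusion when (4) and (5) hold.

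Suppose that more than $k/10$ times are quiet and regular. Taking every $\lfloor k/(10M)\rfloor$-th of them, select $s_1<\dots<s_M$. Between $s_j$ and $s_l$ there are at least $k|j-l|/(20M)$ steps with an unrepeated index and $|\phi_s|\ge c_0r$. So (4) shows that $D=z_{s_l}-z_{s_j}$ satisfies
$$\|D\|\ge cr\sqrt{|j-l|/M}.$$

By (4), $D$ makes an angle of at least $60^\circ$ with the line $\mathbb Rx$. The vector $z_{s_j}$ makes an angle of at most $30^\circ$ with that line. Under $P$, the pair $(a^Tz_{s_j},a^TD)$ therefore has density at most $C/\|D\|$. It follows that
$$P\big(\mathcal S(z_{s_j})\cap\mathcal S(z_{s_l})\big)\le\frac{C\tau^2}r\sqrt{\frac M{|j-l|}}.$$
For $A=\bigcup_j\mathcal S(z_{s_j})$, Bonferroni's inequality and (3) give
$$P(A)\ge M\tau\,(c_1-CM\tau/r)\ge c_1M\tau/2,$$
provided that $\delta$ is small.

If $C_1$ is large, (5) now yields $P'(A)\ge c_1M\tau/8$. Some $\mathcal S(z_{s_j})$ therefore contains at least $c_1\tau m/16$ sensing vectors that were not drawn in the first $k$ steps. Then $s_j$ is exposed, a contradiction. ∎

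### 6.2 Proof of Theorem 2

The update is odd in $z$, so we may assume $x^Tz_0\ge0$. For a point $z$, write $h=z-x$, $r=\|h\|$, $\rho=\rho(z)$ and
$$V_\theta(z)=n\big(\rho^2+\theta(x^Th)^2\big),\qquad\theta\in\{\gamma/2,1\}.$$
Thus $V_\theta\asymp nr^2$ and $\pi(z_0)=e^{-\lambda_*V_{\gamma/2}(z_0)}$. Fix $K\ge1$, and put
$$L=n^{1/100},\qquad T=\lfloor\tfrac12n\log^2n\rfloor,\qquad\mathcal R=\{z:m^{-4}<V_{\gamma/2}(z)<K\}.$$
Constants may now also depend on $K$ and on the bound for $\log m/\log n$. We have $m\ge n^2/L$, and $n^{-C}\le r\le Cn^{-1/2}$ on $\mathcal R$.

Define the set of typical vectors
$$\mathcal T(z)=\big\{a:\ |a^Th|\le Lr,\ \ |a^Tx|\le L,\ \ \big|\|a\|^2/n-1\big|\le n^{-1/3}\big\}.$$
With probability $1-o(1)$, the data have the following properties.

- Every $a_i$ satisfies the last two conditions in $\mathcal T(z)$, and $|a_i^Tx|\ge m^{-5/4}$.
- The sample covariance is $I+o(1)$ in operator norm.
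- For every index set $J$, the matrix with rows $(a_i)_{i\in J}$ has squared norm at most $C(n+|J|\log m)$. This follows from (F1) and a union bound.

Apply the last property to $J=\{i:|a_i^Th|>Lr\}$. It gives $|J|\le Cn/L^2$, so
$$P_m(\mathcal T(z)^c)\le C/(nL)\qquad\text{for every }z.\tag{6}$$

The *modified chain* skips a step whenever $a_{i_t}\notin\mathcal T(z_t)$. Let $\sigma$ be the minimum of $T$ and its exit time from $\mathcal R$. By (6), it agrees with IWF up to time $\sigma$ with probability $1-o(1)$. Proposition 2 below describes this chain at time $\sigma$. To deduce the theorem, we examine what IWF does after each kind of exit.

*Lower exit.* While $nr^2\le m^{-3}$, we have $|a_i^Th|\le2m^{-3/2}$ for all $i$. By (2), $\phi(a_i,z)=(1+O(m^{-1/4}))\,a_i^Th$. One step therefore multiplies $r^2$, in conditional expectation, by
$$1-\frac{\gamma(2-\gamma)+o(1)}n\le e^{-2c_3/n},\qquad c_3=\frac{\gamma(2-\gamma)}4.$$
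Hence $e^{2c_3s/n}\,n\|z_{\sigma+s}-x\|^2$, stopped when it exceeds $m^{-3}$, is a nonnegative supermartingale. It starts below $Cm^{-4}$, so it is never stopped with probability $1-C/m$. Since $\sigma\le T$, this implies $\mathsf{Succ}$ when $c_*\le c_3/2$.

*Upper exit.* Here $\|z_\sigma-x\|^2\ge K/n$. The last step started near $x$ and followed a typical vector, which is almost orthogonal to $x$. Thus $\|z_\sigma+x\|\ge1$, and $d(z_\sigma)\ge\sqrt{K/n}$. By Theorem 1, $\mathsf{Fail}$ holds with probability at least $1-C'e^{-c'K}-o(1)$, where $C',c'$ do not depend on $K$.

The same two arguments cover starting points outside $\mathcal R$. For $z_0\in\mathcal R$, Proposition 2 shows that the chain exits with probability $1-o(1)$, and that the probability of a lower exit is within $e^{-\lambda_*K}+o(1)$ of $\pi(z_0)$. The events $\mathsf{Succ}$ and $\mathsf{Fail}$ are disjoint for large $n$. Letting $n\to\infty$ and then $K\to\infty$ proves Theorem 2. ∎

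In the rest of this subsection, $z_t$ is the modified chain, $r_t=\|z_t-x\|$, and $z^+$ is the result of one modified step from $z$ with vector $a$. We use three test functions of the form $f=\Psi(V_\theta)$:
$$f_1=1-e^{-\lambda_*V_{\gamma/2}},\qquad f_2=1-e^{-4\lambda_*V_{\gamma/2}},\qquad f_3=\log\frac{V_1}{1+V_1}.$$
In each case $\Psi$ is increasing, $|V\Psi'(V)|+|V^2\Psi''(V)|\le C$, and $|\Psi|\le C\log n$ on $[m^{-5},\infty)$.

Put $F_z(a)=f(z^+)-f(z)$. A move along $a$ lowers $r^2$ by at most $(a^Th)^2/\|a\|^2$, so
$$\|z^+-x\|^2\ge(1-2L^2/n)\,r^2.\tag{7}$$
In particular, $|F_z|\le C\log n$ for $z\in\mathcal R$.

**Proposition 2.** *With probability $1-o(1)$, uniformly over $z_0\in\mathcal R$,*
$$\mathbb E_{\mathcal I}\,e^{-\lambda_*V_{\gamma/2}(z_\sigma)}=\pi(z_0)+o(1),\qquad\mathbb P_{\mathcal I}[\sigma=T]=o(1).$$

*Proof.* By optional stopping and Lemma 5,
$$\mathbb E_{\mathcal I}f(z_\sigma)-f(z_0)=\mathbb E_{\mathcal I}\sum_{t<\sigma}P_mF_{z_t}=\mathbb E_{\mathcal I}\sum_{t<\sigma}PF_{z_t}+o(1).\tag{8}$$
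For $\theta=\gamma/2$, we have $\gamma^2r^2-2\gamma V_\theta/n=-\gamma(2-\gamma)\rho^2$. Also, $\int_0^\infty(1-e^{-\lambda/s^2})\,ds=\sqrt{\pi\lambda}$. So for $\Psi(V)=1-e^{-\lambda V}$, Lemma 4 gives
$$PF_z=-\gamma\rho^2e^{-\lambda V_{\gamma/2}(z)}\Big[(2-\gamma)\lambda-\sqrt{\lambda/2}\Big]+O\Big(\frac1{nL}\Big).$$
The bracket vanishes at $\lambda_*$, and $T/(nL)\to0$. Thus (8) for $f_1$ proves the first claim.

The bracket is positive at $4\lambda_*$, so (8) for $f_2$ gives $\mathbb E_{\mathcal I}\sum_{t<\sigma}\rho(z_t)^2\le C$. For $f_3$, Lemma 4 gives
$$PF_z\le-\frac{2c}n+\frac{C\rho}{\sqrt n}\le-\frac cn+C'\rho^2.$$
Since $|f_3|\le C\log n$ up to time $\sigma$, (8) yields $\mathbb E_{\mathcal I}\sigma\le Cn\log n$. Markov's inequality proves the second claim. ∎

**Lemma 4.** *Uniformly over $z\in\mathcal R$, with $V=V_\theta(z)$,*
$$PF_z=\Psi'(V)\Big(\gamma^2r^2-\frac{2\gamma V}n\Big)+\frac{\gamma\rho^2}{\sqrt{2\pi}}\int_0^\infty\big[\Psi(V+s^{-2})-\Psi(V)\big]ds+O\Big(\frac1{nL}\Big).$$
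*The second term is at most $C\rho/\sqrt n$, and $P|F_z|\le C/n$.*

*Proof.* Let $u=a^Tz$, $v=a^Th$ and $v_\theta=v-(1-\theta)(x^Th)(a^Tx)$. The complement of $\mathcal T(z)$ has Gaussian measure at most $Ce^{-cL^2}$. On $\mathcal T(z)$ we have $|v_\theta|\le2Lr$, and
$$\Delta:=V_\theta(z^+)-V=-2\gamma\phi v_\theta+\gamma^2\phi^2\big(1+O(n^{-1/3})\big).\tag{9}$$
We split the integral at $|u|=w_1$, where $w_1=rn^{-1/4}$.

*The region $|u|>w_1$.* Let $\Delta_0=-2\gamma vv_\theta+\gamma^2v^2$. Its mean is $\gamma^2r^2-2\gamma V/n$. By (2) and (9), on $\mathcal T(z)$,
$$|\Delta-\Delta_0|\le C\Big(\frac{L^3r^3}{|u|}+\frac{L^4r^4}{u^2}+n^{-1/3}L^2r^2\Big).$$
The variable $u$ has bounded density. Hence the integral of this bound over the region is at most
$$Cr^2\big(L^3r\log n+L^4rn^{1/4}+L^2n^{-1/3}\big)\le Cr^2L^4n^{-1/4}.$$
By Cauchy–Schwarz, restricting $\Delta_0$ to $\mathcal T(z)\cap\{|u|>w_1\}$ changes its mean by $O(r^2n^{-3/8})$.

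On this set, $|\Delta|/V\le CL^4n^{-1/2}$, and the integral of $|\Delta|/V$ is $O(1/n)$. By Taylor's formula, the region contributes
$$\Psi'(V)\,P\Delta_0+O(L^4n^{-5/4})$$
to $PF_z$, and $O(1/n)$ to $P|F_z|$.

*The region $|u|\le w_1$.* This region has measure $O(n^{-3/4})$. Write $v=bu+\varsigma\xi$, where $\xi\sim\mathcal N(0,1)$ is independent of $u$. Here $|b|\le2r$, and $\varsigma=\rho/\|z\|$ is the length of the component of $h$ orthogonal to $z$.

On $\mathcal T(z)$, (2) gives $\phi=-\varsigma^2\xi^2/(2u)+O(Lr)$. With $J=\gamma^2\varsigma^4\xi^4/(4u^2)$, (9) then gives
$$|\Delta-J|\le C\big(L^2r^2+Lr\sqrt J+n^{-1/3}J\big)\le Cn^{-1/3}(V+J).$$
Since $\Psi$ is Lipschitz in the logarithm of its argument,
$$F_z=\Psi(V+J)-\Psi(V)+O(n^{-1/3}),\qquad0\le\Psi(V+J)-\Psi(V)\le C\log(1+J/V).$$
The error integrates to $O(n^{-13/12})$. Dropping the restriction to $\mathcal T(z)$ costs $O(e^{-cL^2}\log n)$.

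On this region, the density of $u$ is $(2\pi)^{-1/2}(1+O(r))$. Extending the resulting Lebesgue integral in $u$ to all of $\mathbb R$ costs at most $Cr^4/(w_1V)=O(n^{-5/4})$.

Substitute $u=\gamma\varsigma^2\xi^2s/2$ and average over $\xi$. This gives the second term of the lemma, up to a factor $1+O(r)$. Finally,
$$\int_0^\infty\log\Big(1+\frac1{Vs^2}\Big)ds=\frac\pi{\sqrt V}.$$
So that term is at most $C\rho^2/\sqrt V\le C\rho/\sqrt n\le C/n$, and all the claims follow. ∎

**Lemma 5.** *With probability $1-o(1)$, uniformly over $z_0\in\mathcal R$,*
$$\mathbb E_{\mathcal I}\Big|\sum_{t<\sigma}(P_m-P)F_{z_t}\Big|=o(1).$$

*Proof.* Let $\mathcal W(z)=\{a:|a^Tz|\le L^5r/\sqrt n\}$, so that $P(\mathcal W(z))\le CL^5/n$ on $\mathcal R$. Split $F_z=F_z^{\rm in}+F_z^{\rm out}$ according to whether $a\in\mathcal W(z)$.

*Step 1: bounds at a single point.* Since $\Psi$ is continuous and increasing, each set $\{\pm F_z>s\}$ with $s>0$ has the form
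$$\mathcal T(z)\cap\{a^Tz\ne0\}\cap\{\eta V_\theta(z^+)>\eta'\}\tag{10}$$
for some real $\eta,\eta'$. After clearing denominators, membership is determined by boundedly many polynomials of bounded degree in $(z,\eta,\eta')$. The same holds after intersecting with $\mathcal W(z)$ or its complement. Thus (F2) applies, with $\epsilon=CL\log n/n$.

For typical $a\notin\mathcal W(z)$, (2) gives $|\phi|\le r\sqrt n/L^3$. Hence $|F_z^{\rm out}|\le CL^{-6}$ by (9). Integrate (F2) over $s$, and use Cauchy–Schwarz and $P|F_z|\le C/n$. For all $z\in\mathcal R$, we obtain
$$|(P_m-P)F_z^{\rm out}|\le C\sqrt{\epsilon L^{-6}/n}+C\epsilon L^{-6}\le\frac1{nL}.$$
These errors sum to $o(1)$ over $T$ steps.

For the inner part, the same argument gives only
$$|(P_m-P)F_z^{\rm in}|\le C\log n\,\big(\sqrt{\epsilon L^5/n}+\epsilon\big)\le L^4/n.\tag{11}$$
We improve this by averaging along the path.

*Step 2: blocks.* In this proof, put $k=\lceil L^{36}\rceil$ and $B=\lceil L^{28}\rceil$. Divide time into blocks of length $k$. Call a block *steady* if it ends before $\sigma$ and $r_t$ stays within a factor of two of its first value in the block.

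Before $\sigma$, the sequence $\log r_t$ stays in an interval of length $C\log n$. By (7), its total variation is therefore at most $CL^2\log^2n$. So at most $L^3$ of the blocks that begin before $\sigma$ are unsteady. By (11), they contribute at most $kL^7/n=o(1)$.

For a steady block with first radius $\bar r$, let $w=2L^5\bar r/\sqrt n$. Fix a sign and $s>0$. With $t,t'$ ranging over the block, define
$$G(a)=\#\{t:\pm F_{z_t}^{\rm in}(a)>s\},$$
$$H=\big\{a:\ \#\{t:|a^T(z_t-z_{t'})|\le2w\}>B\text{ for some }t'\big\}.$$
Then $\{G>B\}\subseteq H$ and $PG\le CkL^5/n$.

Fix the indices of a block and condition on their sensing vectors. Let $P'$ be the empirical measure of the other vectors. Treat the first point of the block, the $k$ step coefficients, the numbers $\eta,\eta'$ in (10) at each time, and $w$ as free parameters.

The sets $\{G\ge j\}$ then lie in $k$ families with $n+3k$ parameters and $O(k)$ polynomials. The set $H$ does not depend on the first point, so it lies in a family with only $k+1$ parameters and $O(k^2)$ polynomials. By (F2), with probability at least $1-2e^{-k}$, for all values of the parameters,
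$$|(P'-P)(G\ge j)|\le C\big(\sqrt{\epsilon P(G\ge j)}+\epsilon\big),\qquad P'(H)\le2P(H)+\frac{Ck\log n}m.\tag{12}$$

Let $\mathcal G$ be the event that the following hold.

1. In every block beginning before $T$, the indices are distinct, and (4) and (12) hold.
2. In every interval of at least $L$ steps before $\sigma$, at least half the steps are executed and have $|\phi|\ge c_0r_t$.

Repeated indices within a block have total probability at most $CTk/m$. The rest of item 1 is handled by (F1) and (F3). By Lemma 1(ii), (6) and Azuma's inequality, item 2 fails with probability at most $T^2e^{-cL}$.

Thus, on a set of data of probability $1-o(1)$, we have $\mathbb P_{\mathcal I}[\mathcal G^c]\le L^{38}/n$ for every $z_0\in\mathcal R$. By (11), $\mathcal G^c$ contributes at most $L^{43}/n=o(1)$ to the expectation. It remains to treat steady blocks on $\mathcal G$.

*Step 3: the set $H$ is small.* Put $\nu=300$ and $b=\lfloor B/(2\nu+1)\rfloor$. If $a\in H$, there are more than $B$ times at which $a^Tz_t$ lies in one interval of length $4w$.

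Form $2\nu+1$ consecutive groups of $b$ such times, and choose one time from each odd-numbered group. This produces $b^{\nu+1}$ tuples $t_0<\dots<t_\nu$, with gaps at least $b$, for which
$$|a^T(z_{t_j}-z_{t_{j-1}})|\le4w,\qquad1\le j\le\nu.\tag{13}$$

Now fix any tuple with gaps at least $b$. Its $\nu$ increments involve disjoint sets of indices. By (4) and item 2, their Gram matrix is at least $cB\bar r^2/n$ times the identity. The Gaussian measure of (13) is therefore at most $(CL^5/\sqrt B)^\nu\le CL^{-9\nu}$.

There are at most $k^{\nu+1}$ tuples, so Markov's inequality gives
$$P(H)\le C(k/b)^{\nu+1}L^{-9\nu}\le CL^{8-\nu}\le n^{-2}.$$

*Step 4: summation.* We have $|P_mG-P'G|\le k^2/m$ and
$$0\le G-\sum_{j=1}^B1_{\{G\ge j\}}\le k\,1_H.$$
By (12), Step 3 and Cauchy–Schwarz,
$$|(P_m-P)G|\le C\Big(\sqrt{B\epsilon\,PG}+B\epsilon+\frac k{n^2}+\frac{k^2\log n}m\Big)\le\frac{Ck\sqrt{\log n}}{nL}.$$
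Integrate over $0<s\le C\log n$ for both signs, and sum over the at most $T/k$ steady blocks. The total is $O(L^{-1}\log^{7/2}n)=o(1)$. ∎

### 6.3 Proof of Theorem 3

All estimates in this proof hold with probability $1-o(1)$. Let $g_i=a_i^Tx$ and $w_i=g_i^2\,1_{\{g_i^2\le9\bar y\}}$. By the law of large numbers, $0\le w_i\le10$ and
$$\frac1m\sum_i w_i\to\beta_1,\qquad\frac1m\sum_i w_ig_i^2\to\beta_2,\qquad\frac1m\sum_i w_i^2g_i^2\to\beta_3.$$

Condition on the $g_i$, and decompose $Y$ along $\mathbb Rx\oplus x^\perp$. Its $(x,x)$ entry is $\beta_2+o(1)$. Its off-diagonal block $q=\frac1m\sum_i w_ig_i(a_i)_\perp$ is an isotropic Gaussian vector in $x^\perp$, with
$$\|q\|^2=(\beta_3+o(1))\,n/m.$$
By Bernstein's inequality on a net of the sphere, the remaining block $Y_\perp$ is within $\varepsilon=C\sqrt{n/m}+o(1)$ of $\beta_1I$ in operator norm.

The leading eigenvalue $\lambda_1$ of $Y$ is therefore $\beta_2+O(\varepsilon)$, and the others are $\beta_1+O(\varepsilon)$. The eigenvector equation gives $e_\perp=(x^Te)(\lambda_1I-Y_\perp)^{-1}q$. Since also $|\bar y-1|\le\sqrt{\log n/m}$, we obtain
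$$\rho(z_0)^2=(1+O(\varepsilon))\,\frac{2\omega n}m,\qquad\big||x^Tz_0|-1\big|\le C\Big(\frac nm+\sqrt{\frac{\log n}m}\Big).\tag{14}$$

*The case $m\ge n^{1.99}$.* Here $\varepsilon\to0$ and $n(|x^Tz_0|-1)^2\to0$. Hence
$$\pi(z_0)=\exp\Big(-\frac{\omega n^2}{(2-\gamma)^2m}\Big)+o(1),$$
and Theorem 2 gives the claims about IWF. In this range, $\kappa(z_0)\to0$ by Lemma 1(i).

*The case $Cn\le m<n^{1.99}$.* We first show that $\kappa(z_0)\to0$ here too. Let $e^{(i)}$ be a unit leading eigenvector of $Y-w_ia_ia_i^T/m$. Given $g_1,\dots,g_m$, it is independent of $(a_i)_\perp$. Thus
$$\max_i|a_i^Te^{(i)}|\le C\sqrt{\log m}.$$
The removed term has norm at most $Cn/m$, and $Y$ has a constant spectral gap. The Davis–Kahan inequality therefore gives
$$\min_\pm\|e\pm e^{(i)}\|\le\frac Cm\|a_i\|\,|a_i^Te^{(i)}|.$$
It follows that $\max_i|a_i^T(z_0\pm x)|\le C\sqrt{\log m}$. By Lemma 1(i) and (14),
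$$\kappa(z_0)\le\frac{C\log m}{n\,d(z_0)^2}\le\frac{Cm\log m}{n^2}\to0.$$

Finally, (14) gives $r_0\ge c\sqrt{n/m}$ in both cases. The hypotheses of Theorem 1 therefore hold whenever $m/n$ exceeds a large constant and $\alpha_z^{\rm lb}\le cn/m$. If $m=o(n^2)$, then $nr_0^2\to\infty$, so $\mathbb P[\mathsf{Fail}]\to1$. This proves the claim about ITWF. It also proves the claims about IWF for $m<n^{1.99}$, where the stated exponential tends to zero. ∎
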